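# How Many Performance Measures Does It Take to Summarize a Benchmark? Depth versus Order Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benchmark that compares $m$ algorithms by $\ell$ performance measures yields one partial order of dimension at most $\ell$ per data set. We ask how central a summary can be if it must be a table of scores with $L$ columns, that is, a partial order of dimension at most $L$. For one measure, or for unrestricted $L$, the best summary has generalized Tukey depth $1/m$ in the worst case. For fixed $2\le \ell\le L$, we prove that this worst-case depth is of order $m^{-2}$ if and only if $L\le 2\ell-1$. In this range there are benchmarks with $\Omega(m^2)$ data sets for which every table is contradicted, on some comparison, by all data sets but at most one. Conversely, $j\ell$ columns always achieve depth $m^{-1-1/j}$. For the union-free generic depth the loss can be exponential. For fixed $\ell\ge2$ and large $m$, there is a benchmark in which an order of dimension $\ell+1$ has depth at least $1/5$, while all orders of dimension at most $\ell$ have depth at most $e^{-m/30}$. This is optimal up to a logarithmic factor in the exponent.

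**Keywords:** partial orders, data depth, order dimension, benchmarking, centerpoint, dichromatic number

## 1. Introduction and Related Literature

We first explain the question, then state the results and place them in the literature.

### 1.1. Motivation

When algorithms are evaluated by several performance measures, one algorithm dominates another if no measure prefers the second. Each data set thus produces a *partial order (poset)*. Blocher et al. (2023) analyze samples of such posets by data depth. They introduce the *union-free generic (ufg) depth* and recommend a deepest poset as the summary of a benchmark.

They also point out that $\ell$ measures can only produce posets of *order dimension* at most $\ell$, and they examine empirically whether two of four measures reproduce their analysis. Their depth, however, is maximized over all posets, including those that the measures could never produce.

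The difference matters because benchmark results are usually reported as a leaderboard, with one row per algorithm and one aggregated column per measure. However the columns are computed, the dominance relation of this table has dimension at most $\ell$. This raises two questions. Is there always a central poset that such a table can display? If not, how many further columns are needed?

### 1.2. Results

Let $m$ be the number of algorithms, $\ell$ the number of observed measures, and $L$ the number of columns of the summary. The *generalized Tukey depth* of a summary is the share of data sets that support its least supported statement. Let $\tau(m,\ell,L)$ be the largest such depth that can be guaranteed for all benchmarks. A classical argument gives $\tau=1/m$ if $\ell=1$ or if $L$ is unrestricted. We obtain three results.

(I) *There is a sharp threshold at twice the number of measures.* For fixed $2\le\ell\le L$,
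$$\tau(m,\ell,L)=\Theta(m^{-2})\quad\text{if and only if}\quad L\le 2\ell-1,$$
see Theorem 5 and Corollary 6. In the extremal benchmarks the majority relation is a poset. So a consensus exists, but no table with fewer than $2\ell$ columns comes close to its depth.

(II) *Logarithmically many columns restore the guarantee up to a factor of two.* For all $j\ge1$ we have $\tau(m,\ell,j\ell)\ge m^{-1-1/j}$, see Theorem 2. In particular, $\ell\lceil\log_2m\rceil$ columns give depth $1/(2m)$. The columns can be computed in polynomial time.

(III) *For the ufg depth the loss can be exponential.* For fixed $\ell\ge2$ and large $m$, passing from $\ell+1$ to $\ell$ columns can reduce the best ufg depth from at least $1/5$ to at most $e^{-m/30}$. Counting gives a lower bound of the form $e^{-O(m\log m)}$ whenever the depth is not identically zero, see Theorem 8. No fixed number of columns approximates the maximum of either depth within a constant factor, see Theorem 9.

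For fixed $L\ge2\ell$ we do not determine the exact order of $\tau$.

### 1.3. Related Literature

The closure operator on posets and the generalized Tukey depth go back to Schollmeyer (2017) and Blocher et al. (2022). For depth on total orders, see Goibert et al. (2022) and Aubin et al. (2026). The value $1/m$ is the supermajority threshold of social choice theory, see Craven (1971) and Greenberg (1979). Zhang and Hardt (2024) apply social choice theory to benchmarks that are aggregated into one ranking.

Centerpoint, selection and Tverberg theorems for abstract closure systems are usually stated in terms of Helly and Radon numbers, see Bukh (2010), Holmsen and Lee (2021), Keller and Smorodinsky (2026) and Cho et al. (2026). These results take the two numbers as given. Removing measures while preserving a single dominance relation is studied by Brockhoff and Zitzler (2009). Habib et al. (2007) study the complexity of finding a poset of prescribed type between two given ones. To our knowledge, the trade-off between depth and dimension has not been examined.

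Our proofs use several known ideas. Order dimension is linked to coloring by Yannakakis (1982) and Felsner and Trotter (2000). Example 2 is a directed relative of the dense critical graphs of Dirac (1952) and Toft (1970). Substitution into directed cycles is a standard device, see, e.g., Berger et al. (2013). The doubling of items in Theorem 8 follows Kimble's split of a poset, see Trotter (1992).

### 1.4. Outline of the Paper

Section 2 addresses practitioners. Sections 3 and 4 fix the notation and the problem. Section 5 treats the Tukey depth and Section 6 the ufg depth. Section 7 concerns computation, and Section 8 lists open questions.

## 2. Summary for Practitioners

A modest requirement for a leaderboard is that it asserts no dominance that almost no data set shows, and omits none that almost all data sets show. With one measure, this can always be met if "almost" allows for less than a share $1/m$ of exceptions.

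With two or more measures and one column per measure, the tolerable share drops to order $1/m^2$. No choice of aggregation rule avoids this. To improve on that order, one must at least double the number of columns, or report the poset itself, for example as a Hasse diagram. Section 7 describes how to build the longer table.

These are worst-case statements, and the constant in Theorem 5 is large. We make no claim about how often the phenomenon occurs in existing benchmark suites.

## 3. Preliminaries

Let $M$ be a set of $m\ge2$ items and let $\mathcal P$ be the set of posets on $M$. We read $(a,b)\in p$ as "$a$ lies below $b$" and write $[n]=\{1,\dots,n\}$.

The *dimension* of a poset is the least number of linear orders whose intersection it is (Dushnik and Miller, 1941). Let $\mathcal P^\ell$ be the set of posets of dimension at most $\ell$. These are exactly the componentwise orders of $m$ distinct vectors in $\mathbb R^\ell$, see Trotter (1992). Restricting a poset to fewer items does not increase its dimension.

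The *closure* of a nonempty set $S\subseteq\mathcal P$ is
$$\gamma(S)=\Big\{q\in\mathcal P\;\Big|\;\bigcap_{p\in S}p\subseteq q\subseteq\bigcup_{p\in S}p\Big\},$$
and $\gamma(\emptyset)=\emptyset$. A set $S$ is *union-free generic* if and only if some $q\in\gamma(S)\setminus S$ lies in none of the sets $\gamma(S\setminus\{p\})$ with $p\in S$ (Blocher et al., 2023, Lemma 1). Let $\mathscr S$ be the family of these sets. Each of them has at least two members.

For a distribution $\nu$ on $\mathcal P$, put $w(S)=\prod_{p\in S}\nu(\{p\})$ and
$$Z=\sum_{S\in\mathscr S}w(S),\qquad F(q)=\sum_{S\in\mathscr S:\,q\in\gamma(S)}w(S).$$
The *ufg depth* is $D(q)=F(q)/Z$, with $D\equiv0$ if $Z=0$.

Two posets *agree* on a pair $(a,b)$ if both contain it or neither does. The *(generalized) Tukey depth* is
$$T(q)=\min_{a\ne b}\ \nu\big(\{p\mid p\text{ and }q\text{ agree on }(a,b)\}\big).$$
Equivalently, $1-T(q)$ is the largest mass of a set whose closure misses $q$. Thus $T(q)$ is the share of data sets that must be discarded before the rest unanimously contradict $q$. For a sample, $\nu$ is the empirical distribution.

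## 4. Summaries of Bounded Dimension

We now formalize the question from the introduction.

**Definition 1.** The *guaranteed depth* is
$$\tau(m,\ell,L)=\inf_\nu\ \max_{q\in\mathcal P^L}T(q),$$
where $\nu$ ranges over the distributions on $\mathcal P^\ell$.

The definition allows every column to depend on all the data. Aggregating each measure separately can do far worse.

**Example 1.** Algorithm $a$ scores $(0,0)$ on two data sets, while $b$ scores $(3,-1)$ and $(-1,3)$. In the table of means, $b$ dominates $a$. No data set shows this, so the table has depth zero.

For $\delta>0$, let $H$ be the set of pairs of distinct items that are absent with probability less than $\delta$. Let $\Lambda$ be the set of pairs that are present with probability less than $\delta$. Then
$$T(q)\ge\delta\iff H\subseteq q\ \text{ and }\ q\cap\Lambda=\emptyset.\tag{1}$$
The next lemma is the classical supermajority argument.

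**Lemma 1.** *If $\delta\le1/m$, then the reflexive transitive hull $Q$ of $H$ is a poset disjoint from $\Lambda$. Moreover, $\tau(m,\ell,L)\le1/m$, with equality if $\ell=1$ or $\mathcal P^L=\mathcal P$.*

*Proof.* Suppose that $H$ contains a cycle, or a path from $a$ to $b$ with $(a,b)\in\Lambda$. Either case gives at most $m$ conditions that no poset meets together. Each fails with probability less than $1/m$, which is a contradiction. Hence $Q$ is a poset and $T(Q)\ge\delta$. If $\ell=1$, then $\Lambda$ consists of the reversed pairs of $H$, so every linear extension of $Q$ satisfies (1).

For the upper bound, let $\nu$ be uniform on the cyclic shifts of a linear order $y_1,\dots,y_m$. Every poset omits some pair $(y_i,y_{i+1})$, with indices modulo $m$. Only one shift omits that pair. ∎

**Remark 1.** Our examples may use fewer than $m$ items. We then place the remaining items as a fixed chain on top of all observed posets and of the deep poset that we exhibit. This preserves dimensions, inclusions and the Tukey depth of that poset. Upper bounds on $T(q)$, and on the probability that a closure contains $q$, carry over by restricting $q$ to the original items.

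## 5. The Tukey Depth of Summaries

We first show what additional columns achieve, and then that fewer than $2\ell$ do not suffice.

### 5.1. A Centerpoint Theorem

The idea is to select $j$ data sets and to repair their rankings so that they respect $Q$. A repair can destroy incomparabilities that we need. The selection ensures that each of them survives in at least one ranking.

**Theorem 2.** *Let $j,\ell\ge1$. For every distribution on $\mathcal P^\ell$ there is a poset $q\in\mathcal P^{j\ell}$ with $T(q)\ge m^{-1-1/j}$.*

*Proof.* Take $H$, $\Lambda$ and $Q$ for $\delta=m^{-1-1/j}$.

*Step 1: Selection.* For an item $a$, let $U(a)=\{v\mid(a,v)\in Q\}$. Fix a tree $H_a\subseteq H$ with $\#U(a)-1$ pairs along which all of $U(a)$ is reachable from $a$. Call a poset $p$ *good for $a$* if $H_a\subseteq p$ and $p$ contains no pair of $\Lambda$ with first entry $a$.

By Lemma 1, at most $m-\#U(a)$ pairs of $\Lambda$ have first entry $a$. So being good for $a$ consists of at most $m-1$ conditions. It fails with probability at most $(m-1)\delta<m^{-1/j}$.

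By averaging, for every nonempty set $A$ of items, some poset in the support of $\nu$ is good for all but fewer than $m^{-1/j}\#A$ members of $A$. We apply this at most $j$ times to the items not yet served. This gives $p_1,\dots,p_j\in\mathcal P^\ell$ such that for every item some $p_i$ is good.

*Step 2: Repair.* Write each $p_i$ as an intersection of $\ell$ linear orders. For the rank function $\rho$ of each of these $j\ell$ orders, set
$$\sigma(a)=\min\{\rho(v)\mid v\in U(a)\}.\tag{2}$$
Sort the items by $\sigma$ and break ties by a fixed linear extension of $Q$. If $(a,b)\in Q$, then $U(b)\subseteq U(a)$ and thus $\sigma(a)\le\sigma(b)$. So we obtain $j\ell$ linear extensions of $Q$. Their intersection $q$ contains $H$.

Let $(a,b)\in\Lambda$ and let $p_i$ be good for $a$. Then $(a,b)\notin p_i$, so one rank function of $p_i$ has $\rho(b)<\rho(a)$. Since $H_a\subseteq p_i$, all of $U(a)$ lies above $a$ in $p_i$. Hence $\sigma(a)=\rho(a)>\rho(b)\ge\sigma(b)$, and $(a,b)\notin q$. The claim follows from (1). ∎

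### 5.2. From Digraphs to Benchmarks

Let $G$ be a loopless digraph with vertex set $V$. Its *dichromatic number* $\vec\chi(G)$ is the least number of colors for $V$ such that no directed cycle is monochromatic (Neumann-Lara, 1982). Two opposite arcs count as a cycle.

**Definition 2.** An *ordered $\ell$-partition* $\omega$ divides $V$ into $\ell$ linearly ordered classes, which may be empty. An arc $u\to v$ is *backward* if $u$ and $v$ lie in one class and $v$ precedes $u$.

We take two items $a_v,b_v$ for each vertex $v$. Apart from the diagonal, the poset $p_\omega$ consists of all pairs $(a_u,b_v)$ such that $u$ and $v$ lie in different classes or $u$ strictly precedes $v$. Thus $p_\omega$ never contains $(a_v,b_v)$. For an arc $u\to v$, it omits $(a_u,b_v)$ exactly when the arc is backward.

**Lemma 3.** *Let $\ell\ge2$.*

1. *Every $p_\omega$ has dimension at most $\ell$.*
2. *If $\vec\chi(G)>L$, then every poset of dimension at most $L$ contains some $(a_v,b_v)$ or omits $(a_u,b_v)$ for some arc $u\to v$.*
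3. *For a random $\omega$, the pairs that lie in $p_\omega$ with probability above $1/2$ form a poset. This majority relation has Tukey depth at least $1/2$.*

*Proof.* Part 1: For a class with ordered members $v_1,\dots,v_r$, form a linear order with three blocks. It starts with the $a_v$ for $v$ outside the class, continues with $b_{v_1},a_{v_1},\dots,b_{v_r},a_{v_r}$, and ends with the $b_v$ for $v$ outside the class. In the first and last block, list each other class in reverse order.

In this linear order, $a_u$ precedes $b_v$ unless both vertices belong to the class and $v$ equals or precedes $u$. So the intersection of the $\ell$ orders has the correct pairs $(a_u,b_v)$. It contains no pair $(b_v,a_u)$, because $a_u$ lies in the first block of some order.

If $u$ and $v$ lie in different classes, the orders of these two classes rank $a_u,a_v$ oppositely. If they lie in the same class, the order of that class and any other order do so. The same holds for $b_u,b_v$. Hence the intersection is $p_\omega$.

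Part 2: Suppose that an intersection of $L$ linear orders has neither property. Color $v$ by an order in which $b_v$ precedes $a_v$. If an arc $u\to v$ is monochromatic, then $b_u,a_u,b_v$ occur in this sequence in the corresponding order. The position of $b_v$ therefore increases along monochromatic arcs. No cycle is monochromatic, contrary to $\vec\chi(G)>L$.

Part 3: Any set of pairs $(a_u,b_v)$, together with the diagonal, is a poset. The bound on the depth holds by definition. ∎

We therefore look for digraphs of large dichromatic number in which the backward arcs can be spread thinly.

**Example 2.** Take two directed cycles $A$ and $B$ of length $n\ge2$ and a vertex $z$. Add all arcs from $A$ to $B$, from $B$ to $z$, and from $z$ to $A$. With two colors, both cycles must use both colors, so $z$ lies on a monochromatic triangle. Now add $\ell-2$ vertices, each joined in both directions to all others. The resulting digraph has $\vec\chi>\ell$.

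For $u\in A$ and $v\in B$, let the first class be $v,z,u$ in this order. Let the second class be the path $A\setminus\{u\}$ followed by the path $B\setminus\{v\}$. Each added vertex forms its own class. Only the arc $u\to v$ is backward. By Lemma 3 and Theorem 2,
$$m^{-2}\le\tau(m,\ell,\ell)\le\big\lfloor(m-2\ell+2)/4\big\rfloor^{-2}\qquad(\ell\ge2,\ m\ge2\ell+6).$$

Consider the $n^2$ closures obtained by leaving out one of these posets. They have no common member in $\mathcal P^\ell$, whereas any proper subfamily has one. So for fixed $\ell\ge2$, the Helly number of the closure system induced on $\mathcal P^\ell$ is at least of order $m^2$.

### 5.3. The Threshold

A long directed cycle needs two colors, but one of them may be used on a single vertex. We use $\ell$ types of cycles. In the data, each cycle passes its single vertex to the class of the next type, which makes very few arcs backward. Ramsey's theorem then shows that, in a coloring without monochromatic cycles, the types together need $2\ell$ colors.

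We use the bipartite form of that theorem (Graham et al., 1990): for all $r$ and $s$, every labeling of a sufficiently large square grid with $r$ labels is constant on a product of two $s$-element sets.

**Lemma 4.** *There is an absolute constant $R$ with the following property. For every $\ell\ge2$ and every prime $n\ge3R^2$, there is a digraph with $\ell R^2n$ vertices and $\vec\chi\ge2\ell$, together with $n^2$ ordered $\ell$-partitions such that each arc is backward in at most one of them.*

*Proof.* In Steps 1 to 3 we assume $\ell\in\{2,3\}$.

*Step 1: The digraph.* For each $c\in\mathbb Z_\ell$ and $x,y\in[R]$, take a directed cycle on a copy of $\mathbb Z_n$. We call it the *cluster* $(c,x,y)$. It has *type* $c$, its *$c$-position* is $x$, and its *$(c+1)$-position* is $y$.

For distinct clusters $K$ and $K'$, we add all arcs from $K$ to $K'$ in the following two cases.

- Both have type $c$, and $K$ has the smaller $c$-position.
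- Their types differ, and $K$ has the smaller $d$-position for every $d$ for which both have a $d$-position.

*Step 2: The partitions.* Number the clusters by distinct elements $i\in\mathbb Z_n$. For $(\alpha,\beta)\in\mathbb Z_n^2$, call the vertex $\alpha+\beta i$ of cluster $i$ its *stray*. The rest of the cluster is a directed path.

Class $d$ consists of the paths of the clusters of type $d$ and the strays of the clusters of type $d-1$. Sort these pieces by the $d$-position of their clusters, with ties broken arbitrarily. Order each path along its arcs.

No arc inside a cluster is backward. An arc between two paths of class $d$, or between a path and a stray of class $d$, increases the $d$-position. So a backward arc must join the strays of two different clusters. Since $n$ is prime, two given vertices of different clusters are both strays for exactly one pair $(\alpha,\beta)$.

*Step 3: The dichromatic number.* Suppose that there is a coloring with $2\ell-1$ colors and no monochromatic cycle. Label each cluster by a set of two colors that occur in it. There are at most ten labels.

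Apply the bipartite Ramsey theorem once for each type, shrinking the sets of positions each time. If the absolute constant $R$ is large enough, we obtain four-element sets $Y_c\subseteq[R]$, $c\in\mathbb Z_\ell$, with the following property. For each $c$, all clusters $(c,x,y)$ with $x\in Y_c$ and $y\in Y_{c+1}$ have the same label.

These $\ell$ labels cannot be pairwise disjoint. As $\ell\le3$, there is a $c$ such that the labels of types $c$ and $c+1$ share a color. Let $x_i$, $y_i$ and $z_i$, $1\le i\le4$, list $Y_c$, $Y_{c+1}$ and $Y_{c+2}$ in increasing order. If $\ell=2$, then $z_i=x_i$. Consider
$$K_1=(c,x_2,y_4),\quad K_2=(c,x_3,y_1),\quad K_3=(c+1,y_2,z_4),\quad K_4=(c+1,y_3,z_1).$$

All arcs from $K_1$ to $K_2$ and from $K_3$ to $K_4$ are present, since $x_2<x_3$ and $y_2<y_3$. The $(c+1)$-position increases from $K_2$ to $K_3$ and from $K_4$ to $K_1$. For $\ell=3$ it is the only position that the two types share. For $\ell=2$ they also share the $c$-position, which increases because $x_3<z_4$ and $z_1<x_2$. So all arcs from $K_2$ to $K_3$ and from $K_4$ to $K_1$ are present as well.

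One vertex of the shared color from each $K_i$ now gives a monochromatic cycle, a contradiction.

*Step 4: General $\ell$.* Write $\ell$ as a sum of twos and threes, and take the corresponding digraphs. Join any two vertices from different parts in both directions. No color can then occur in two parts, so the dichromatic numbers add up to at least $2\ell$. For each $(\alpha,\beta)$, use the classes of all parts. The new arcs join different classes and are never backward. ∎

**Theorem 5.** *There is an absolute constant $C$ such that, for all $\ell\ge2$ and $m\ge C\ell$, some sample of at least $(m/(C\ell))^2$ posets from $\mathcal P^\ell$ has the following properties.*

1. *Every $q\in\mathcal P^{2\ell-1}$ has a pair on which it agrees with at most one member of the sample.*
2. *The majority relation is a poset of Tukey depth at least $1/2$.*

*Proof.* Let $C=12R^4$. By Bertrand's postulate there is a prime $n$ with $m/(4\ell R^2)<n\le m/(2\ell R^2)$. Then $n\ge3R^2$ and $n\ge m/(C\ell)$. Take the $n^2$ posets $p_\omega$ given by Lemma 4. They use $2\ell R^2n\le m$ items. All claims follow from Lemma 3 and Remark 1. ∎

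Together with Theorem 2 for $j=1$ and $j=2$, this locates the threshold.

**Corollary 6.** *Let $\ell\ge2$ and $m\ge C\ell$. Then*
$$m^{-2}\le\tau(m,\ell,L)\le C^2\ell^2m^{-2}\quad\text{for }\ell\le L\le2\ell-1,$$
*whereas $\tau(m,\ell,L)\ge m^{-3/2}$ for $L\ge2\ell$.*

**Remark 2.** Theorem 5 limits every aggregation rule with fewer than $2\ell$ columns. Whatever the rule returns on this sample, we can declare one data set corrupted so that all the others contradict the output on the same pair.

## 6. The UFG Depth of Summaries

We turn to the ufg depth and first relate it to random samples. Let $X_1,X_2,\dots$ be independent with distribution $\nu$, and let
$$h_j(q)=\Pr\big(q\in\gamma(\{X_1,\dots,X_j\})\big).$$
Two posets are *nested* if one contains the other.

**Lemma 7.** *Let $q\in\mathcal P$.*

1. *If $X_1$ and $X_2$ are nested with probability at most $1/2$, and $h_j(q)\le(j/t)^t$ for some $t\ge1$ and all $j$, then $D(q)\le61e^{-t}$.*
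2. *For all $j\ge1$,*
$$D(q)\ge\frac{1-m^2(1-T(q))^j-j\,\nu(\{q\})}{(e-2)\,j!}.$$

*Proof.* A set $S$ of size $j$ equals $\{X_1,\dots,X_j\}$ with probability $j!\,w(S)$. Hence $F(q)\le\sum_{j\ge2}h_j(q)/j!$ and $Z\le\sum_{j\ge2}1/j!=e-2$.

Part 1: Two posets that are not nested form a member of $\mathscr S$, as their intersection shows. So $Z\ge1/4$. Since $(j/t)^t\le e^{j-t}$, we get $F(q)\le e^{e-t}$. Finally, $4e^e<61$.

Part 2: By a union bound, the numerator is a lower bound for the probability that $q$ lies in $\gamma(\{X_1,\dots,X_j\})$ and differs from all $X_i$. In that event, a minimal subset $S$ of the sample with $q\in\gamma(S)$ belongs to $\mathscr S$. A fixed $S$ is contained in the sample with probability at most $j!\,w(S)$. So the numerator is at most $j!\,F(q)$. ∎

### 6.1. As Many Columns as Measures

We encode the pigeonhole principle in posets of dimension two. Each data set assigns pigeons to holes at random. A summary of the same dimension must commit to linearly many collisions, and each of them is rare in the data.

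**Theorem 8.** *Fix $\ell\ge2$.*

1. *For every distribution on $\mathcal P^\ell$ with $Z>0$, some $q\in\mathcal P^\ell$ has $D(q)\ge2(m!)^{-\ell}$.*
2. *For all sufficiently large $m$, there is a distribution on $\mathcal P^\ell$ with $D(q)\le e^{-m/30}$ for all $q\in\mathcal P^\ell$, while some $q^*\in\mathcal P^{\ell+1}$ has $D(q^*)\ge1/5$ and $T(q^*)\ge1-O(1/m)$.*

*Proof.* Every $S\in\mathscr S$ of positive weight has at least two members. They lie in $\mathcal P^\ell\cap\gamma(S)$. Thus $\sum_{q\in\mathcal P^\ell}D(q)\ge2$, and Part 1 follows from $\#\mathcal P^\ell\le(m!)^\ell$.

For Part 2, let $k=\lfloor(m-2\ell-30)/28\rfloor$ and $n=6k+6$.

*Step 1: Posets of dimension two.* Let $W$ consist of a *fence* $z_0,\dots,z_{2k+2}$, two items $s,s'$, and items $a_u,b_u$ for $u\in[n]$. We abbreviate $z_*=z_{2k+2}$.

Write $\langle c,r\rangle$ for the point $(r+c,r-c)\in\mathbb R^2$. It is smaller than $\langle c',r'\rangle$ in both coordinates if and only if $r'-r>|c'-c|$. For a map $f\colon[n]\to[k]$, we place the items as follows:
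$$z_i=\langle5i,6\rangle\ \ (i\text{ even}),\qquad z_i=\langle5i,0\rangle\ \ (i\text{ odd}),$$
$$a_u=\langle10f(u),0\rangle,\qquad b_u=\langle10f(u),7\rangle,$$
$$s=(7,-100k),\qquad s'=(-100k,-10k-3).$$

In the poset $P_f$, an item lies below a different item if it is strictly smaller in both coordinates. This poset has dimension at most two. To see this, sort by each coordinate, break ties by the reverse of the other coordinate, and list coinciding points oppositely in the two orders. The coordinates give the following facts.

- **(F1)** In every $P_f$, each odd fence item lies below its two neighbors. Also, $s$ lies below $z_*$, $s'$ lies below $z_0$, both $s$ and $s'$ lie below each $a_u$, and $a_u$ lies below $b_u$.
- **(F2)** No $P_f$ contains $(s,z_0)$, $(s',z_*)$, a pair $(z_i,a_u)$, or a pair $(b_u,z_i)$.
- **(F3)** The only pairs of $P_f$ that depend on $f$ are $(a_u,z_{2f(u)})$, the pairs $(z_i,b_u)$ with $|i-2f(u)|\le1$, and the pairs $(a_u,b_v)$ with $u\ne v$ and $f(u)=f(v)$.

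Let $P=\bigcap_fP_f$.

*Step 2: The benchmark.* Take two items $w^-,w^+$ for each $w\in W$, and two items $x_d,y_d$ for $3\le d\le\ell$. These are $28k+2\ell+30\le m$ items. Let $p_f$ be the intersection of the following $\ell$ linear orders.

- For each of the two orders defining $P_f$, replace every $w$ by $w^-,w^+$. Put $x_3,\dots,x_\ell$ in front and $y_3,\dots,y_\ell$ at the end.
- For $d\ge3$, list all $w^-$ and all $x_{d'}$ with $d'\ne d$, then $y_d,x_d$, and then the remaining items. This order is chosen independently of $f$.

Then $(v^-,w^+)\in p_f$ if and only if $(v,w)\in P_f$. Every $p_f$ contains $(w^-,y_d)$, $(x_d,w^+)$ and $(x_d,y_{d'})$ for $d\ne d'$. None contains $(x_d,y_d)$.

Let $\nu$ be the distribution of $p_f$ for a uniformly random $f$. By (F3), distinct maps give posets that are not nested.

*Step 3: A deep poset.* Let $q^*=\bigcap_fp_f$. By (F3), each pair outside $q^*$ is present with probability at most $2/k$, and $\nu(\{q^*\})=0$. Thus $T(q^*)\ge1-2/k$. Lemma 7 with $j=3$ gives, for large $m$,
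$$D(q^*)\ge\frac{1-8m^2/k^3}{6(e-2)}\ge\frac15.$$

The poset $P$ has dimension at most three. Indeed, move $a_u$ to $\langle10+u/n,0\rangle$ and $b_u$ to $\langle10+u/n,1/(2n)\rangle$. The resulting planar order consists of $P$ and the pairs $(a_u,z_2)$ and $(b_u,z_2)$. A linear extension of $P$ that puts all $a_u,b_u$ last removes these pairs. Using these three orders in place of the first two in Step 2 yields $q^*$. So $q^*\in\mathcal P^{\ell+1}$.

*Step 4: Two scores.* Let $q\in\mathcal P^\ell$. We may assume that $q$ contains $q^*$ and lies in the union of all $p_f$, since otherwise $D(q)=0$. Write $q$ as an intersection of $\ell$ linear orders.

For each $d\ge3$, one of these orders puts $y_d$ before $x_d$. Different $d$ need different orders, since otherwise $y_d,x_d,y_{d'},x_{d'}$ would form a cycle. In these $\ell-2$ orders, every $v^-$ precedes every $w^+$. Let $\rho_1,\rho_2$ be the rank functions of the other two orders, and set
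$$\sigma_i(w)=\max\{\rho_i(v^-)\mid(v,w)\in P\},\qquad w\in W,\ i\in\{1,2\}.$$
Both scores are weakly increasing along $P$, and $\rho_i(w^-)\le\sigma_i(w)<\rho_i(w^+)$.

Say that $i$ *separates* $(v,w)$ if $\sigma_i(w)<\sigma_i(v)$. If $(v^-,w^+)\notin q$, then $\rho_i(w^+)<\rho_i(v^-)$ for some $i$, and this $i$ separates $(v,w)$. In particular, all pairs in (F2) are separated.

*Step 5: Every pigeon has a hole.* We claim that for each $u$ some fence item $z$ satisfies $\sigma_i(a_u)\le\sigma_i(z)$ for both $i$.

One index cannot separate both $(s,z_0)$ and $(s',z_*)$, because (F1) would give
$$\sigma_i(z_0)<\sigma_i(s)\le\sigma_i(z_*)<\sigma_i(s')\le\sigma_i(z_0).$$
After renaming the indices, (F1) therefore yields $\sigma_1(z_0)<\sigma_1(a_u)$ and $\sigma_2(z_*)<\sigma_2(a_u)$.

Suppose that the claim fails for $u$. Then every fence item $z$ has an index $i$ with $\sigma_i(z)<\sigma_i(a_u)$. This index is unique, since $(z,a_u)$ is separated. Call it the *side* of $z$. A fence item below $z$ has the same side as $z$, by monotonicity. So the side is constant along the fence. But $z_0$ has side 1 and $z_*$ has side 2, which proves the claim.

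*Step 6: Collisions.* Label each $u$ by such a fence item $z$ and by an index $i$ that separates $(b_u,z)$. Suppose that $u\ne v$ have the same label $(z,i)$. Then
$$\max\{\sigma_i(a_u),\sigma_i(a_v)\}\le\sigma_i(z)<\min\{\sigma_i(b_u),\sigma_i(b_v)\}.$$
So $i$ separates neither $(a_u,b_v)$ nor $(a_v,b_u)$. The other index $i'$ cannot separate both, as that would give
$$\sigma_{i'}(b_v)<\sigma_{i'}(a_u)\le\sigma_{i'}(b_u)<\sigma_{i'}(a_v)\le\sigma_{i'}(b_v).$$
Hence $q$ contains $(a_u^-,b_v^+)$ or $(a_v^-,b_u^+)$.

There are $4k+6$ labels. So we find $(n-4k-6)/2=k$ disjoint pairs $\{u,v\}$ with equal labels. If $q$ lies in the closure of $j$ sampled posets, then each of these pairs has $f(u)=f(v)$ for one of the $j$ sampled maps. These $k$ events are independent, and each has probability at most $j/k$.

Thus $h_j(q)\le(j/k)^k$. Lemma 7 gives $D(q)\le61e^{-k}\le e^{-m/30}$ for large $m$. ∎

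### 6.2. Any Fixed Number of Columns

Theorem 2 concerns the depth that can be guaranteed over all benchmarks. One might also hope to come close to the deepest poset of each individual benchmark. With a fixed number of columns this is impossible.

**Theorem 9.** *Fix $2\le\ell\le L$. Let $\kappa=2/3$ if $L\le2\ell-1$, and $\kappa=1/(L+1)$ otherwise. For all sufficiently large $m$, there is a distribution on $\mathcal P^\ell$ such that*
$$\max_{q\in\mathcal P^L}T(q)=O(m^{-\kappa}),\qquad\max_{q\in\mathcal P^L}D(q)\le\exp(-\Omega(m^\kappa)),$$
*while some poset has Tukey depth at least $1/2$ and ufg depth at least $m^{-O(\log\log m)}$.*

*Proof.* We need a digraph $G$ with $\vec\chi(G)>L$ and a random ordered $\ell$-partition in which each arc is backward with probability at most $1/t$.

*Case 1: $L\le2\ell-1$.* Lemma 4 provides this with $t=n^2$ and $O(n)$ vertices.

*Case 2: $L\ge2\ell$.* Let $G_L$ have vertex set $\mathbb Z_t^L$. There is an arc $u\to v$ if $v_i=u_i+1$ at the first coordinate $i$ where $u$ and $v$ differ. Thus $G_L$ consists of $t$ copies of $G_{L-1}$, joined completely along a cycle.

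We have $\vec\chi(G_L)>L$ by induction from the single vertex $G_0$. With only $L$ colors, each copy would use all of them, which gives a monochromatic cycle. Now choose $r\in\mathbb Z_t$ uniformly, order $\mathbb Z_t$ as $r,r+1,\dots,r-1$, and put all vertices lexicographically into one class. The above arc is backward exactly when $v_i=r$.

In both cases, take $t$ disjoint copies of the digraph with independent partitions, and concatenate classes with the same index. Choose $t$ as large as possible so that the posets $p_\omega$ use at most $m$ items. Then $t=\Theta(m^\kappa)$. By Lemma 3, $T(q)\le1/t$ for all $q\in\mathcal P^L$.

Let $q\in\mathcal P^L$ with $h_j(q)>0$. Then $q$ contains no pair $(a_v,b_v)$. By Lemma 3, it omits the pair of some arc in each of the $t$ copies. Each of these arcs must be backward in one of the $j$ sampled partitions. Hence $h_j(q)\le(j/t)^t$.

Since $\vec\chi(G)>\ell$, every ordered $\ell$-partition $\omega$ has a backward arc. It follows that $\Pr(X_1\subseteq p_\omega)\le1/t$. So all atoms of $\nu$ have mass at most $1/t$, and $X_1,X_2$ are nested with probability at most $2/t$. Part 1 of Lemma 7 gives $D(q)\le61e^{-t}$.

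Finally, apply Part 2 of Lemma 7 to the majority relation with $j=\lceil2\log_2m\rceil+1$. For large $m$, its ufg depth is at least $1/(4\,j!)=m^{-O(\log\log m)}$. ∎

## 7. Implementation

The proof of Theorem 2 is constructive. Given the performance tables and $j\le\lceil\log_2m\rceil$, one proceeds as follows.

1. Compute $H$, $\Lambda$ and $Q$ from the pairwise counts, and the trees $H_a$ by graph search.
2. At most $j$ times, select the data set that is good for the most algorithms not yet served.
3. Convert the $\ell$ measures of each selected data set to ranks, breaking ties lexicographically by the other measures. Repair the ranks by (2), and break the new ties by a linear extension of $Q$.

The procedure is deterministic and takes time polynomial in $m$, $\ell$ and the number of data sets. It never computes an order dimension, because the measures already supply the linear orders. Its output attains the guaranteed depth, but need not be a deepest poset of its dimension.

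## 8. Conclusion

For a single performance measure, requiring the summary to have the same form as the data does not lower the guaranteed Tukey depth. From two measures on, it lowers the guarantee from $1/m$ to order $1/m^2$, and improving on that order requires twice as many columns. For the ufg depth, the same requirement can cost an exponential factor. Several questions remain.

**Beyond the Threshold:** For fixed $\ell\ge2$ and $L\ge2\ell$, the guaranteed depth lies between $m^{-1-1/\lfloor L/\ell\rfloor}$ and $1/m$. We do not know whether a bounded number of columns already gives order $1/m$.

**Intermediate UFG Depth:** Theorem 8 settles the case $L=\ell$ up to a logarithmic factor in the exponent. It is open whether the exponent $2/3$ in Theorem 9 is optimal for $L=2\ell-1$.

**Observed Benchmarks:** Our examples are constructed. It would be useful to measure how much depth published leaderboards lose against the deepest poset.
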